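\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Dating Breaks in Dependent Panels\\ without the Common Break Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study interval estimation of break dates in a panel of $p$ series of length $n$. Each series may shift its mean at its own date, away from the ends of the sample, and the errors are stationary with temporal and cross-sectional dependence. We construct an interval that contains, in expectation and up to an explicit error, at least a share $1-\alpha$ of the breaks, weighted by their squared sizes. For a common break it is an ordinary confidence interval. It uses no covariance estimate, resampling or limit law.

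For moving average errors with four moments, whose coefficient norms have sum $\gamma_p$, the coverage error vanishes once $n\|\delta\|^2/(\sqrt p\,\gamma_p^2)\to\infty$, where $\delta$ is the vector of shifts. The length then exceeds the spread of the dates by $O_P(r/\alpha^2)$, where $r=\gamma_p^2/\|\delta\|^2+p\gamma_p^4/(n\|\delta\|^4)$. For Gaussian white noise, $\alpha\le1/20$ and $p\ge9/\alpha^2$, this is optimal at every distribution of the dates, up to constant factors in the length and the level. In particular, an interval with this guarantee must pay the factor $\alpha^{-2}$, in place of the usual $\log(1/\alpha)$, even when the break is common. For a small, accurately estimable common shift in a wide Gaussian panel, our one-sided bounds are asymptotically within a factor four of the best possible.
\end{abstract}

\section{Introduction}\label{sec:intro}

A panel can date a break that is invisible in each of its series, because it pools the evidence. The usual justification for pooling is that all series break at the same time. In applications this is at best approximately true, since firms, regions or sensors respond to an event with different delays. We therefore consider the model
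\begin{equation}\label{eq:model}
X_{it}=\mu_i+\delta_i\,I(t>k_i)+\eps_{it},\qquad 1\le i\le p,\quad 1\le t\le n,
\end{equation}
in which the dates $k_i$ need not be equal. A practitioner who wants an interval for the time of the break faces three unknowns: the size of the shift, which determines the limit law of the usual estimators; the dependence in the errors; and whether there is a single date at all. This paper gives one interval that requires none of these to be known, and determines how long such an interval has to be.

\medskip\noindent
{\bf Literature review:} \citet{bai} derived the limit law of the least squares estimator of a common date for independent series. \citet{bbm} allowed vector moving average errors, found three limiting regimes, and proposed a Gaussian simulation scheme that adapts to the regime. Their theorem on this scheme assumes sub-Gaussian innovations, nearly banded coefficient matrices and $n\|\delta\|^2\gg\gamma_p^2\,p\log p$.

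For data independent over time, \citet{ws} obtained confidence intervals down to $n\|\delta\|^2\gg\sqrt{p\log n}$, and \citet{km} gave regime adaptive intervals for sparse shifts. \citet{wzlf} proved consistency of a date estimator under $n\|\delta\|^2\gg\sqrt p$, for sub-Gaussian errors with rapidly decaying dependence. \citet{wu} built confidence sets from moving sums under strong cross-sectional dependence, and \citet{hr} gave distribution-free sets for exchangeable segments. In all of these works a change point is a date shared by the series that break.

Unit-specific dates go back to the random change point model of \citet{jw}. One recent approach dates each series separately and then clusters the estimates \citep{tzz}. This needs the breaks to be visible series by series. We know of no published interval with a coverage guarantee when the dates may differ and the individual breaks are too weak to be seen.

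\medskip\noindent
{\bf Key contributions:} We require that the interval contain, in expectation, a share $1-\alpha$ of the breaks, weighted by $\delta_i^2$. This is average coverage in the sense used, for other parameters, by \citet{akp}. It is ordinary coverage when the dates agree. For dates away from the ends of the sample we prove the following.
\begin{enumerate}
\item An explicit interval has this property for every strictly stationary error process with finite variance, up to a finite-sample error term (Theorem \ref{thm:cover}).
\item In the model of \citet{bbm}, with four moments and summable but otherwise arbitrary coefficient matrices, the error term vanishes when $n\|\delta\|^2\gg\gamma_p^2\sqrt p$. The length is then the spread of the dates plus $O_P(r/\alpha^2)$, with $r$ as in the abstract (Theorem \ref{thm:linear}).
\item For Gaussian white noise, small $\alpha$ and $p\ge9/\alpha^2$, no valid interval is shorter, up to constant factors in length and level. This holds at every distribution of the dates (Theorem \ref{thm:lower}). In the classical small shift regime with $p\to\infty$, the loss of our one-sided bounds at a common break is at most a factor four (Theorem \ref{thm:four}).
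\end{enumerate}
Our interval is much longer than the classical one when the break is common. The third result shows that most of this cost cannot be avoided, not even by first testing for a common break.

Several ingredients have precedents. Projection on an estimated direction is used by \citet{wsam}. The end points of our interval are level crossings of an isotonic regression. \citet{ah} studied this regression at a jump, \citet{bbs} used it for inference under dependence, and \citet{sgp} found distribution-free properties of it for exchangeable noise. Our coverage proof compares a maximum with its time shift. Arguments of this kind underlie the ballot theorems for stationary sequences \citep{tak,kal}, and for a single jump the maximum is a Lipschitz envelope of the type studied by \citet{ae}. The lower bounds use the standard method of mixtures.

Section \ref{sec:model} fixes the model. Section \ref{sec:est} defines the interval, states its properties and gives examples. Section \ref{sec:price} contains the lower bounds, and Section \ref{sec:proofs} the proofs.

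\subsection{Modeling Framework}\label{sec:model}

Write $X_t,\mu,\delta,\eps_t$ for the vectors in (\ref{eq:model}), and assume $\delta\ne0$. Fix $c^*\in(0,1/2)$ and put $\ell=\lfloor c^*n\rfloor$. We assume throughout that
\[
\ell\ge2,\qquad \ell\le k_i\le n-\ell\quad\text{for all }i.
\]
Except in Proposition \ref{prop:nonstat}, $\{\eps_t\}_{t\in\mathbb Z}$ is strictly stationary with mean zero and finite variance. Its law and all parameters may depend on $n$ and $p$. The leading case is that of \citet{bbm}:
\begin{equation}\label{eq:ma}
\eps_t=\sum_{j\ge0}A_j\eta_{t-j},\qquad \gamma_p=\sum_{j\ge0}\|A_j\|<\infty,
\end{equation}
where the entries of the $\eta_t$ are i.i.d.\ with mean $0$, variance $1$ and fourth moment $\kappa<\infty$. Here $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.

Let $K$ be the date of a series drawn independently of the data, series $i$ having probability $\delta_i^2/\|\delta\|^2$. For a data dependent interval $J$,
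\[
P(K\in J)=E\sum_{i=1}^p\frac{\delta_i^2}{\|\delta\|^2}\,I(k_i\in J).
\]
Some weighting is needed, because a series with $\delta_i=0$ has no date. Put $d_t=(\delta_iI(t>k_i))_{i\le p}$ and $F_t=P(K<t)$. Then
\begin{equation}\label{eq:dF}
\ip{\delta}{d_t}=\|\delta\|^2F_t,\qquad \|d_t-d_s\|^2=\|\delta\|^2|F_t-F_s|.
\end{equation}
The length $|J|$ of an interval is the distance between its end points, and is zero if $J$ is empty. The \emph{spread} $s(\beta)$ is the smallest length of a fixed interval containing $K$ with probability at least $1-\beta$. It is zero for a common break.

We write $S_j=\eps_1+\dots+\eps_j$, and $[Z]=Z-EZ$ for the centered version of $Z$. Constants $C$ may change from line to line. They depend only on $c^*$, and on $\kappa$ or the exponent $H$ below where these are in force.

\section{The interval estimator and its properties}\label{sec:est}

Let $\omega_t=(2/\ell)\sin^2(\pi t/\ell)$ for $1\le t<\ell$, and $\omega_t=0$ otherwise. These weights sum to one. Estimate the initial and final means, and score each observation by its distances to them:
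\[
\hat\mu_1=\sum_t\omega_tX_t,\qquad \hat\mu_2=\sum_t\omega_tX_{n-\ell+t},\qquad
Q_t=\tfrac12\big(\|X_t-\hat\mu_1\|^2-\|X_t-\hat\mu_2\|^2\big).
\]
Let $Q_t^+$ be the score of the same $X_t$ when both averaging windows are moved one period forward. Thus $\hat\mu_1$ and $\hat\mu_2$ are replaced by $\sum_s\omega_sX_{s+1}$ and $\sum_s\omega_sX_{n-\ell+s+1}$. Define
\begin{equation}\label{eq:Y}
Y_t=Q_t+\sum_{s=1}^t(Q_s^+-Q_s),\qquad
\hat y_1=\sum_t\omega_tY_t,\qquad \hat y_2=\sum_t\omega_tY_{n-\ell+t}.
\end{equation}
The score $Q_t$ has a time-varying bias, which can be of order $p\gamma_p^2/n$. The cumulative correction in (\ref{eq:Y}) removes it exactly: we show that $EY_t=\text{const}+\|\delta\|^2F_t$, whatever the dependence.

For $\theta\in(0,1)$, let $\hat k_\theta$ be the largest maximizer over $0\le m\le n$ of
\begin{equation}\label{eq:crit}
\sum_{t=1}^m\big\{(1-\theta)\hat y_1+\theta\hat y_2-Y_t\big\}.
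\end{equation}
Our interval is
\[
I_\alpha=[\hat k_{\alpha/2},\ \hat k_{1-\alpha/2}].
\]
Its only inputs are $\alpha$ and $c^*$, and it takes $O(np)$ operations. Equivalently, $\hat k_\theta$ is the last time at which the isotonic regression of $Y$ is at most $(1-\theta)\hat y_1+\theta\hat y_2$.

The coverage error is governed by the noise-to-signal ratio
\[
\Lambda=\frac1{n\|\delta\|^2}\Big\{E\max_j|\ip{\delta}{S_j}|+\max_jE\max_t|\ip{d_t}{S_j}|
+\frac1n\max_jE\max_m\big|[\ip{S_j}{S_m}]\big|\Big\},
\]
where all indices range over $1,\dots,n+1$.

\begin{theorem}\label{thm:cover}
In the setting of Section \ref{sec:model}, for every $\theta\in(0,1)$,
\[
P(K<\hat k_\theta)\le\theta+C\Lambda\qquad\text{and}\qquad P(K\le\hat k_\theta)\ge\theta-C\Lambda.
\]
Consequently $P(K\in I_\alpha)\ge1-\alpha-2C\Lambda$.
\end{theorem}

\begin{remark}
The two inequalities differ only in whether the date $\hat k_\theta$ itself is counted. So each end of the interval is exact up to one period and the error $C\Lambda$. The theorem does not say that $\hat k_\theta$ is close to a quantile of $K$. The noise in $\hat k_\theta$ may be much larger than the spread of the dates, and its law depends on the whole error process.
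\end{remark}

\subsection{Length of the interval}

To bound the length we need growth conditions on partial sums. Suppose that there are $H\in[1/2,1)$ and $\gamma,\psi>0$ such that, for all $x\in\mathbb R^p$, $1\le j\le n+1$ and $0\le q<q+h\le n+1$:

\medskip\noindent
\textbf{(A1)} $\big\|\max_{m\le h}|\ip{x}{S_m}|\big\|_{L^4}\le\gamma\|x\|h^H$.

\medskip\noindent
\textbf{(A2)} $\big\|\max_{m\le h}\big|[\ip{S_j}{S_{q+m}-S_q}]\big|\big\|_{L^2}\le\psi\,(jh)^H$.

\medskip\noindent
Define the time scale $r_H$ by
\[
r_H^{1-H}=\frac{\gamma}{\|\delta\|}+\frac{\psi}{n^{1-H}\|\delta\|^2}.
\]

\begin{theorem}\label{thm:length}
Under (A1) and (A2), $\Lambda\le C(r_H/n)^{1-H}$. Moreover, let $q_1\le q_2$ be integers in $[\ell,n-\ell]$ with $P(q_1\le K\le q_2)\ge1-\alpha/4$. Then, for all $x>0$,
\[
P\big(\hat k_{\alpha/2}<q_1-x\ \text{ or }\ \hat k_{1-\alpha/2}>q_2+x\big)
\le\frac C\alpha\Big(\frac{r_H}n\Big)^{1-H}+\frac C{\alpha^2}\Big(\frac{r_H}x\Big)^{2-2H}.
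\]
\end{theorem}

For moving averages, put
\begin{equation}\label{eq:r}
r=\frac{\gamma_p^2}{\|\delta\|^2}+\frac{p\,\gamma_p^4}{n\|\delta\|^4}.
\end{equation}

\begin{theorem}\label{thm:linear}
Under (\ref{eq:ma}), conditions (A1) and (A2) hold with $H=1/2$, $\gamma=C\gamma_p$ and $\psi=C\sum_{a,b}\|A_a'A_b\|_F\le C\sqrt p\,\gamma_p^2$. Hence, for all $\alpha\in(0,1)$ and $M>0$,
\[
P(K\notin I_\alpha)\le\alpha+C\sqrt{\frac rn},\qquad
P\Big(|I_\alpha|>s(\alpha/4)+\frac{Mr}{\alpha^2}\Big)\le\frac CM+\frac C\alpha\sqrt{\frac rn}.
\]
\end{theorem}

\noindent\textbf{Discussion of Theorem \ref{thm:linear}.} The condition $r/n\to0$ is equivalent to

\medskip\noindent
\textbf{(SNR)} $\ n\|\delta\|^2/(\sqrt p\,\gamma_p^2)\to\infty$.

\medskip\noindent
No other relation between $p$ and $n$ is imposed. The bounds are uniform, so they cover all three regimes of \citet{bbm} and all transitions between them. Under (SNR) and a common break, the interval shrinks to the true date if $r\to0$, has length $O_P(1)$ if $r$ is bounded, and has length $O_P(r)$ if $r\to\infty$. The middle case needs no Gaussian approximation, even when a few non-Gaussian series carry the whole shift.

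Stationarity can be dropped if coverage is also averaged over the timing of the event.

\begin{prop}\label{prop:nonstat}
Let $\eps_1,\dots,\eps_n$ be arbitrary fixed vectors and $V=\max_{j\le n}\|S_j\|/(n\|\delta\|)$. Suppose that $N\ge1$ and $\ell\le k_i\le n-\ell-N-1$ for all $i$. Let $I_\alpha^{(j)}$ be the interval obtained when every date is postponed by $j$ periods. Then
\[
\frac1N\sum_{j=1}^NP\big(K+j\notin I_\alpha^{(j)}\big)\le\alpha+C\,\frac nN\,(V+V^2).
\]
\end{prop}

\subsection{Illustrative Examples}

\begin{Example}\textbf{General stationary errors.}
Let $\bar V^2=E\max_{j\le n+1}\|S_j\|^2/(n\|\delta\|)^2$. The Cauchy--Schwarz inequality gives $\Lambda\le2\bar V+2\bar V^2$. For fixed $p$ and $\delta$ and a fixed ergodic error process, $\bar V\to0$ by the pointwise and dominated ergodic theorems. The interval is then asymptotically valid with no mixing condition.
\end{Example}

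\begin{Example}\textbf{A pervasive factor.}
Let $A_j=a_jB$ for a fixed nonzero absolutely summable sequence $(a_j)$. Let $B$ have unit diagonal and a fixed off-diagonal entry in $(0,1)$. Then $\gamma_p\asymp p$ and $\|B'B\|_F\asymp p^2$, so $\psi\asymp\gamma_p^2$. Theorem \ref{thm:length} gives $\Lambda\to0$ as soon as $n\|\delta\|^2/p^2\to\infty$. The rate theorem of \citet{bbm} needs $n\|\delta\|^2/p^3\to\infty$ here.
\end{Example}

\begin{Example}\textbf{Long memory.}
Let the errors be Gaussian with $\|\mathrm{Cov}(S_h)\|\le\gamma_0^2h^{2H}$ for some $H\in(1/2,1)$. Centered jointly Gaussian vectors satisfy $\mathrm{Var}\ip{U}{U'}\le2p\|\mathrm{Cov}\,U\|\,\|\mathrm{Cov}\,U'\|$. So (A1) and (A2) hold without the maxima, with $\gamma=C\gamma_0$ and $\psi=C\sqrt p\,\gamma_0^2$. To insert the maxima, split $(0,m]$ into dyadic intervals of distinct lengths and use
\[
\sum_{2^i\le h}(h/2^i)^{1/a}\,2^{iH}\le Ch^H,\qquad a=2,4.
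\]
If $r_H=o(n)$, the same interval is therefore asymptotically valid, with excess length $O_P(r_H\alpha^{-1/(1-H)})$. The exponent $H$ is never estimated.
\end{Example}

\section{The Price of Dropping the Common Break Assumption}\label{sec:price}

We prove lower bounds in a submodel where the law of the errors is known. Let $\mathcal G(\rho)$ consist of the models (\ref{eq:model}) with $\mu=0$, i.i.d.\ $N(0,1)$ errors, $\delta_i=\pm\rho/\sqrt p$ and dates in $[\ell,n-\ell]$. Here $\|\delta\|=\rho$, all series have the same weight, and (\ref{eq:r}) becomes $r=\rho^{-2}+p/(n\rho^4)$. Call an interval $J$ \emph{honest at level $\alpha$} if $P(K\notin J)\le\alpha$ throughout $\mathcal G(\rho)$.

For a distribution $\Pi$ on $\{\ell,\dots,n-\ell\}$, let $P_\Pi$ be the mixture over $\mathcal G(\rho)$ with independent uniform signs and independent dates drawn from $\Pi$. Let $s_\Pi(\beta)$ be the smallest length of an interval of $\Pi$-mass at least $1-\beta$.

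\begin{theorem}\label{thm:lower}
Let $\alpha\le1/20$, $p\ge9/\alpha^2$ and
\[
h=\Big\lfloor\min\Big\{\frac{n-2\ell}3,\ \frac r{4000\,\alpha^2}\Big\}\Big\rfloor.
\]
(a) Every interval $J$ that is honest at level $\alpha$ satisfies, for every $\Pi$,
\[
P_\Pi\big(|J|\ge\max\{s_\Pi(8\alpha),\,h\}\big)\ge1/3.
\]
(b) There is $c>0$, depending only on $c^*$, with the following property. If $r\le c\alpha^2n$, then $I_{\alpha/2}$ is honest at level $\alpha$ and, for every $\Pi$,
\[
P_\Pi\big(|I_{\alpha/2}|\le s_\Pi(\alpha/16)+Cr/\alpha^2\big)\ge3/4.
\]
\end{theorem}

If $r>c\alpha^2n$, the bound in (a) is of order $n$ and is matched by the trivial interval. So, under the assumptions of the theorem and for fixed $\alpha$, honest intervals of length $o_P(n)$ at a common break exist if and only if (SNR) holds.

The constants in Theorem \ref{thm:lower} are crude. In the regime of the classical Brownian approximation we can nearly determine them. Consider upper bounds $U$ that satisfy
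\begin{equation}\label{eq:onesided}
\limsup_{n\to\infty}\ \sup_{\mathcal G(\rho)}P(K>U)\le\theta.
\end{equation}
Let $P_0$ be the model with all $\delta_i=\rho/\sqrt p$ and a common date $k$. Measure the mean excess of $U$ by
\[
\mathcal E(U)=\lim_{T\to\infty}\liminf_{n\to\infty}E_0\min\{\rho^2(U-k)_+,\,T\}.
\]

\begin{theorem}\label{thm:four}
Let $\theta\in(0,1/2)$, $p\to\infty$, $\rho\to0$, $n\rho^2/p\to\infty$, and let $k/n$ converge to a point of $(c^*,1-c^*)$.

\noindent(a) The bound $\hat k_{1-\theta}$ satisfies (\ref{eq:onesided}). Under $P_0$, with $B$ a two-sided standard Brownian motion,
\[
\rho^2(\hat k_{1-\theta}-k)\stackrel{\mathcal D}{\to}\arg\max_{x\in\mathbb R}\{B(x)-\theta x_+-(1-\theta)x_-\},
\]
and $\mathcal E(\hat k_{1-\theta})\le1/(2\theta^2)$.

\noindent(b) Every $U$ satisfying (\ref{eq:onesided}) has $\mathcal E(U)\ge1/(8\theta^2)$.
\end{theorem}

\noindent\textbf{Discussion of Theorem \ref{thm:four}.} Take $\theta=0.025$, the upper end of an equal-tailed 95\% interval. The classical least squares margin is about $11/\rho^2$. Any bound that remains valid for unequal dates has mean excess at least $200/\rho^2$, and ours has at most $800/\rho^2$. The reason is that a share $2\theta$ of the series can lag by a time of order $1/(\theta\rho)^2$ without any test detecting this consistently. The shortness of the classical interval thus rests on an assumption that the data cannot verify. If the break is known to be common and the classical conditions hold, that interval remains preferable. We do not determine the best constant between $1/8$ and $1/2$.

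\section{Appendix: Proofs}\label{sec:proofs}

\subsection{Useful lemmas}

\begin{lemma}\label{lem:shift}
Let $F_0\le\dots\le F_{n+1}$, with $F_t=0$ for $t\le\ell$ and $F_t=1$ for $t>n-\ell$. Let $\xi$ and $\xi'$ be identically distributed mean zero random vectors in $\mathbb R^n$ on one probability space. For $\theta\in(0,1)$, let $\hat k$ be the largest maximizer over $0\le m\le n$ of $L(m)=\sum_{t=1}^m(\theta-F_t-\xi_t)$. Put
\[
W=\max_m\Big|\sum_{t=1}^m\xi_t\Big|,\qquad D=\max_m\Big|\sum_{t=2}^m(\xi_t-\xi'_{t-1})\Big|,\qquad
\Delta=\frac{2EW}\ell+ED.
\]
Then $EF_{\hat k}\le\theta+\Delta$ and $EF_{\hat k+1}\ge\theta-\Delta$.
\end{lemma}

\begin{proof}
Primes denote quantities computed from $\xi'$. For $1\le m\le n$,
\begin{equation}\label{eq:shift}
L'(m-1)-L(m)=F_m-\theta+\xi_1+\sum_{t=2}^m(\xi_t-\xi'_{t-1}).
\end{equation}
Let $M_i=\max_{i\le m\le n}L(m)$. For $1\le i\le\ell$, let $m$ be the largest maximizer in $M_i$. Then $m\ge\hat k$, and (\ref{eq:shift}) gives
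\[
M'_{i-1}\ge L'(m-1)\ge M_i+F_{\hat k}-\theta+\xi_1-D.
\]
Since $EM'_{i-1}=EM_{i-1}$, we get $EF_{\hat k}-\theta\le EM_{i-1}-EM_i+ED$. Averaging over $i$ yields
\[
EF_{\hat k}-\theta\le\ell^{-1}E(M_0-M_\ell)+ED.
\]
For $m\le\ell$ we have $L(m)-L(\ell)\le2W$, because $\theta-F_t\ge0$ for $t\le\ell$. Hence $M_0-M_\ell\le2W$, which proves the first claim.

For the second, let $\bar M_i=\max_{0\le m\le n-i}L(m)$. For $1\le i\le\ell$, let $m$ be the smallest maximizer in $\bar M_i'$. Then $m\le\hat k'$, and (\ref{eq:shift}) at $m+1$ gives
\[
\bar M_{i-1}\ge L(m+1)\ge\bar M'_i+\theta-F_{\hat k'+1}-\xi_1-D.
\]
Take expectations and average over $i$. Finally $\bar M_0-\bar M_\ell\le2W$, because $\theta-F_t\le0$ for $t>n-\ell$.
\end{proof}

The next lemma is a standard chaining bound.

\begin{lemma}\label{lem:chain}
Let $F_t\in[0,1]$. If finitely many random variables $x_t$ satisfy $x_1=0$ and $\|x_t-x_s\|_{L^4}\le b|F_t-F_s|^{1/2}$, then $E\max_t|x_t|\le Cb$.
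\end{lemma}

\begin{proof}
Let $t_i$ be the first index $s$ with $\lfloor2^iF_s\rfloor=\lfloor2^iF_t\rfloor$. For large $i$, $x_{t_i}=x_t$ almost surely. As $t$ varies there are at most two variables $x_{t_0}$, each of $L^4$ norm at most $b$. For $i\ge1$ there are at most $2^i+1$ differences $x_{t_i}-x_{t_{i-1}}$, each of $L^4$ norm at most $b\,2^{-(i-1)/2}$. So
\[
E\max_t|x_t|\le2b+b\sum_{i\ge1}(2^i+1)^{1/4}\,2^{-(i-1)/2}\le Cb.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:chi}
Let $f_k$ be the density of one series with i.i.d.\ $N(0,1)$ errors, initial mean $0$, date $k$, and shift $\pm d$ with a uniform sign. If $d^2|k-k'|\le1$, then
\[
\chi^2(f_{k'}\,\|\,f_k)\le2d^2|k-k'|\min(1,nd^2).
\]
\end{lemma}

\begin{proof}
Let $x=(dI(t>k))_{t\le n}$ and $y=(dI(t>k'))_{t\le n}$, so that $\|x-y\|^2=d^2|k-k'|$. Joint convexity of $\chi^2$ gives the bound $e^{\|x-y\|^2}-1\le2d^2|k-k'|$.

Now let $nd^2\le1$, and let $\varphi$ be the standard normal density on $\mathbb R^n$. Then $f_k(z)=\varphi(z)e^{-\|x\|^2/2}\cosh\ip{x}{z}\ge e^{-1/2}\varphi(z)$, and $\int f_kf_{k'}/\varphi=\cosh\ip{x}{y}$. Since $\ip{x}{y}=\min(\|x\|^2,\|y\|^2)$,
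\[
\chi^2(f_{k'}\,\|\,f_k)\le e^{1/2}\big|\cosh\|x\|^2-\cosh\|y\|^2\big|
\le e^{1/2}\sinh(nd^2)\,d^2|k-k'|\le2nd^4|k-k'|.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:cover}}

The procedure is translation invariant, so take $\mu=0$. For $j=0,1,2$ put
\begin{gather*}
a_j=\sum_t\omega_t\eps_{t+j},\qquad b_j=\delta+\sum_t\omega_t\eps_{n-\ell+t+j},\\
u_j=b_j-a_j-\delta,\qquad c_j=\tfrac12(\|b_j\|^2-\|a_j\|^2).
\end{gather*}
Then $Q_t=\ip{\delta+u_0}{X_t}-c_0$ and $Q_t^+=\ip{\delta+u_1}{X_t}-c_1$. With $T_t=X_1+\dots+X_t$,
\begin{equation}\label{eq:Yexp}
Y_t+c_0=\ip{\delta+u_0}{X_t}+\ip{u_1-u_0}{T_t}-t(c_1-c_0).
\end{equation}

\noindent\emph{Step 1: the mean.} By (\ref{eq:Y}), $Y_t-Y_{t-1}=Q_t^+-Q_{t-1}$. By stationarity, $E\ip{u_1}{\eps_t}=E\ip{u_0}{\eps_{t-1}}$ and $Ec_1=Ec_0$. So (\ref{eq:dF}) gives $EY_t-EY_{t-1}=\|\delta\|^2(F_t-F_{t-1})$, that is, $EY_t=EY_1+\|\delta\|^2F_t$. Put
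\[
e_t=[Y_t+c_0],\qquad v_t=(1-\theta)\omega_t+\theta\omega_{t-n+\ell},\qquad
\bar e=\sum_tv_te_t,\qquad \xi_t=\frac{e_t-\bar e}{\|\delta\|^2}.
\]
The weights $v_t$ are supported in $[1,n-1]$, with $\sum_tv_t=1$ and $\sum_tv_tF_t=\theta$. Hence the criterion (\ref{eq:crit}) equals $\|\delta\|^2L(m)$, with $L$ as in Lemma \ref{lem:shift}.

Let $e'$ and $\xi'$ be computed from the errors $\eps'_t=\eps_{t+1}$, with the same means $d_t$. Then $\xi'$ has the law of $\xi$. Also $P(K<\hat k_\theta)=EF_{\hat k_\theta}$ and $P(K\le\hat k_\theta)=EF_{\hat k_\theta+1}$. It remains to prove that $EW\le Cn\Lambda$ and $ED\le C\Lambda$.

\medskip\noindent\emph{Step 2: smooth averages.} Write $\lambda=\|\delta\|^2\Lambda$ and $\nabla\omega_t=\omega_t-\omega_{t-1}$. We have
\begin{equation}\label{eq:tv}
\sum_t|\nabla^i\omega_t|\le Cn^{-i},\qquad i=1,2,3.
\end{equation}
Indeed, $\nabla^i\omega_t=O(\ell^{-1-i})$ except at a bounded number of indices next to $0$ and $\ell$, where it is $O(\ell^{-3})$. The same bounds hold for $v$.

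Say that $U=\sum_{j\le n+1}\beta_jS_j$ has \emph{order $\nu$} if the $\beta_j$ are nonrandom and $\sum_j|\beta_j|\le Cn^{-1-\nu}$. By summation by parts and (\ref{eq:tv}), the vectors $a_j$, $b_j-\delta$ and $u_j$ have order $0$. Their first differences in $j$ have order $1$, and their second differences have order $2$. If $U$ and $\tilde U$ have orders $\nu$ and $\tilde\nu$, the definition of $\Lambda$ gives
\begin{equation}\label{eq:basic}
\begin{gathered}
E\max_t|\ip{U}{d_t}|\le C\lambda n^{-\nu},\qquad E\big|[\ip{U}{\tilde U}]\big|\le C\lambda n^{-\nu-\tilde\nu},\\
E\max_m\big|[\ip{U}{S_m}]\big|+E\max_m\big|[\ip{U}{T_m}]\big|\le C\lambda n^{1-\nu}.
\end{gathered}
\end{equation}
The first bound covers $\ip{U}{\delta}$, since $d_n=\delta$. Next use the identities
\begin{align*}
\|a_1\|^2-\|a_0\|^2&=\ip{a_1-a_0}{a_1+a_0},\\
\|a_2\|^2-2\|a_1\|^2+\|a_0\|^2&=2\ip{a_1}{a_2-2a_1+a_0}+\|a_2-a_1\|^2+\|a_1-a_0\|^2,
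\end{align*}
and their analogues for $b_j$. With (\ref{eq:basic}) they give
\begin{equation}\label{eq:c}
E\big|[c_1-c_0]\big|\le C\lambda/n,\qquad E\big|[c_2-2c_1+c_0]\big|\le C\lambda/n^2.
\end{equation}

\noindent\emph{Step 3: the bound on $W$.} By (\ref{eq:Yexp}), $e_t=z_t+g_t$, where
\[
z_t=\ip{\delta}{\eps_t}+[\ip{u_0}{\eps_t}],\qquad
g_t=\ip{u_0}{d_t}+[\ip{u_1-u_0}{T_t}]-t[c_1-c_0].
\]
The definition of $\Lambda$, (\ref{eq:basic}) and (\ref{eq:c}) give $E\max_m|\sum_{t\le m}z_t|\le Cn\lambda$ and $E\max_t|g_t|\le C\lambda$. Summing by parts to bound $\bar e$, we obtain
\begin{equation}\label{eq:e}
E\max_m\Big|\sum_{t\le m}e_t\Big|\le Cn\lambda,\qquad E|\bar e|+E\max_t|g_t|\le C\lambda.
\end{equation}
Thus $EW\le Cn\Lambda$.

\medskip\noindent\emph{Step 4: the bound on $D$.} Shifting the errors replaces $(u_j,c_j)$ by $(u_{j+1},c_{j+1})$, and $T'_{t-1}=T_t-d_t-\eps_1$. Hence $e'_{t-1}-e_t=R_t+R$ for $2\le t\le n$. Here $R=[c_2-c_1]-[\ip{u_2-u_1}{\eps_1}]$ does not depend on $t$, and
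\begin{align*}
R_t={}&[\ip{u_1-u_0}{\eps_t}]-\ip{u_0}{d_t-d_{t-1}}\\
&+\ip{u_1-u_0}{d_{t-1}}-\ip{u_2-u_1}{d_t}+[\ip{u_2-2u_1+u_0}{T_t}]-t[c_2-2c_1+c_0].
\end{align*}
The sum of the first line over $2\le t\le m$ is $[\ip{u_1-u_0}{S_m-S_1}]-\ip{u_0}{d_m}$. By (\ref{eq:basic}), its maximal absolute value has expectation at most $C\lambda$. For each term in the second line, the maximal absolute value over $t$ has expectation at most $C\lambda/n$, by (\ref{eq:basic}) and (\ref{eq:c}). Therefore
\begin{equation}\label{eq:R}
E\max_m\Big|\sum_{t=2}^mR_t\Big|\le C\lambda.
\end{equation}
Since $\bar e'=\sum_{s=2}^nv_{s-1}(e_s+R_s+R)$, the term $R$ cancels from $\xi'_{t-1}-\xi_t$:
\[
\|\delta\|^2(\xi'_{t-1}-\xi_t)=R_t-\sum_{s=2}^nv_{s-1}R_s+\sum_{s=1}^n(\nabla v_s)\,e_s.
\]
By summation by parts, (\ref{eq:tv}), (\ref{eq:e}) and (\ref{eq:R}), each of the last two sums has $L^1$ norm at most $C\lambda/n$. Summing over $t$ gives $ED\le C\Lambda$.

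Lemma \ref{lem:shift} now gives the two inequalities. The coverage bound follows from $P(K\notin I_\alpha)\le P(K<\hat k_{\alpha/2})+P(K>\hat k_{1-\alpha/2})$. \qed

\subsection{Proof of Theorem \ref{thm:length}}

By (A1) and (\ref{eq:dF}), Lemma \ref{lem:chain} applies to $x_t=\ip{d_t}{S_j}$ with $b=\gamma\|\delta\|j^H$. Bounding the other two terms of $\Lambda$ directly by (A1) and (A2), we get
\[
\Lambda\le C\Big(\frac{\gamma n^{H-1}}{\|\delta\|}+\frac{\psi n^{2H-2}}{\|\delta\|^2}\Big)=C(r_H/n)^{1-H}.
\]
Since $u_0$ has order $0$, stationarity, (A1) and (A2) also give
\begin{equation}\label{eq:z}
\Big\|\max_{m\le h}\Big|\sum_{t=q+1}^{q+m}z_t\Big|\Big\|_{L^2}\le C\|\delta\|^2r_H^{1-H}h^H .
\end{equation}
Sums running backwards from $q$ obey the same bound, as they are differences of forward sums.

Suppose that $F_{q+1}\ge\theta+\tau$ with $\tau>0$, and that $\hat k_\theta=q+m$ with $m>x$. Then $L(q+m)\ge L(q)$, so $-\sum_{t=q+1}^{q+m}\xi_t\ge\tau m$. By (\ref{eq:e}), outside an event of probability $C\Lambda/\tau$ we have $\max_t|g_t-\bar e|\le\tau\|\delta\|^2/2$. In that case $|\sum_{t=q+1}^{q+m}z_t|\ge\tau m\|\delta\|^2/2$.

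Put $h=\lfloor x\rfloor+1$ and split the range of $m$ into the blocks $2^ih\le m<2^{i+1}h$. Chebyshev's inequality and (\ref{eq:z}) give
\begin{equation}\label{eq:tail}
P(\hat k_\theta>q+x)\le\frac{C\Lambda}\tau+\frac C{\tau^2}\sum_{i\ge0}\Big(\frac{r_H}{2^ih}\Big)^{2-2H}
\le\frac{C\Lambda}\tau+\frac C{\tau^2}\Big(\frac{r_H}x\Big)^{2-2H}.
\end{equation}
If instead $F_q\le\theta-\tau$, then $\hat k_\theta=q-m$ forces $\sum_{t=q-m+1}^q\xi_t\ge\tau m$. So the same bound holds for $P(\hat k_\theta<q-x)$. Apply these two bounds with $\tau=\alpha/4$, taking $(\theta,q)=(1-\alpha/2,q_2)$ and $(\theta,q)=(\alpha/2,q_1)$. \qed

\subsection{Proof of Theorem \ref{thm:linear}}

For each $a$, the process $\sum_{t=1}^m\ip{A_a'x}{\eta_{t-a}}$ is a martingale in $m$. Its fourth moment at $m=h$ is at most $\max(3,\kappa)h^2\|A_a'x\|^4$. Doob's inequality and summation over $a$ give (A1).

For (A2), expand $[\ip{S_j}{S_{q+m}-S_q}]$ as a sum over pairs $(a,b)$. With $B=A_a'A_b$ and $\mathcal S=\{1-a,\dots,j-a\}$, the term for $(a,b)$ is
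\[
\sum_{t=q-b+1}^{q-b+m}\Big\{\sum_{s\in\mathcal S,\,s<t}\eta_s'B\eta_t+\sum_{s\in\mathcal S,\,s>t}\eta_s'B\eta_t+I(t\in\mathcal S)(\eta_t'B\eta_t-\mathrm{tr}\,B)\Big\}.
\]
The first part in braces is a martingale difference in $t$, and the second is one in reversed time. Each has variance at most $j\|B\|_F^2$. The third parts are independent and centered, with variance at most $\max(2,\kappa-1)\|B\|_F^2$. A forward partial sum of the second part is a difference of two reversed partial sums.

Doob's inequality therefore bounds the $L^2$ norm of the maximum over $m\le h$ by $C\sqrt{jh}\,\|B\|_F$. Summing over $(a,b)$ gives (A2), and $\|A_a'A_b\|_F\le\sqrt p\,\|A_a\|\|A_b\|$. Thus $r_{1/2}\le Cr$. The conclusions follow from Theorems \ref{thm:cover} and \ref{thm:length}, with $q_2-q_1=s(\alpha/4)$ and $x=Mr/(2\alpha^2)$. \qed

\subsection{Proof of Proposition \ref{prop:nonstat}}

Take $\mu=0$ and fix $\theta$. The quantities $u_0,u_1,c_0,c_1$ do not change when the dates are postponed. By summation by parts,
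\[
\|u_0\|\le CV\|\delta\|,\qquad \|u_1-u_0\|\le CV\|\delta\|/n,\qquad |c_1-c_0|\le C(V+V^2)\|\delta\|^2/n.
\]
By (\ref{eq:Yexp}), after a postponement by $j\le N+1$ we have $Y_t+c_0=\|\delta\|^2(G_{t-j}+\tilde e_t)$, where
\[
\|\delta\|^2G_t=\ip{\delta+u_0}{d_t}+\sum_{s\le t}\ip{u_1-u_0}{d_s}.
\]
Here $|G_t-F_t|\le CV$ for $t\le n$. The sequence $\tilde e_t$ does not depend on $j$, and its partial sums are bounded by $Cn(V+V^2)$.

Let $L_j$ be the criterion (\ref{eq:crit}) divided by $\|\delta\|^2$. Write $L_j^*$ for its maximum and $\hat k^{(j)}$ for its largest maximizer. For $0\le j\le N$,
\[
L_{j+1}(m)-L_j(m)=G_{m-j}-m\theta\,\frac{\ip{u_1-u_0}{\delta}}{\|\delta\|^2}=F_{m-j}+O(V),
\]
uniformly in $m$. Evaluating at $\hat k^{(j)}$ gives, for $1\le j\le N$,
\[
F_{\hat k^{(j)}-j}\le L^*_{j+1}-L^*_j+CV,\qquad F_{\hat k^{(j)}-j+1}\ge L^*_j-L^*_{j-1}-CV.
\]
The left sides are $P(K+j<\hat k^{(j)})$ and $P(K+j\le\hat k^{(j)})$.

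Finally, $L_j(m)=\sum_{t=1}^m(\theta-F_{t-j})+O(n(V+V^2))$. The maximum of this sum over $m$ is $j\theta$ plus a constant that does not depend on $j$. Average the two inequalities over $j$, using $\theta=\alpha/2$ in the first and $\theta=1-\alpha/2$ in the second. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\noindent\textbf{Proof of (a).} Let $\hat\Pi$ be the empirical distribution of the dates. Honesty gives $E_\Pi\hat\Pi(J^c)\le\alpha$. By the inequality of \citet{mas}, the Kolmogorov distance between $\hat\Pi$ and $\Pi$ exceeds $x$ with probability at most $2e^{-2px^2}$. So $E_\Pi|\hat\Pi(J)-\Pi(J)|\le\sqrt{2\pi/p}\le\alpha$, and
\begin{equation}\label{eq:hon}
E_\Pi\,\Pi(J^c)\le2\alpha\qquad\text{for every }\Pi.
\end{equation}
By Markov's inequality, $|J|\ge s_\Pi(8\alpha)$ with probability at least $3/4$. This settles the case $h\le s_\Pi(8\alpha)$.

Otherwise, put $\beta=8\alpha\le2/5$. There is an integer interval $B\subset[\ell,n-\ell]$ with $|B|<h$ and $\Pi(B)\ge1-\beta\ge3/5$. Since $3h\le n-2\ell$, there is a date $k^*\in[\ell,n-\ell]$ at distance exactly $h$ from $B$. Let $\Pi_B=\Pi(\cdot\mid B)$. Obtain the distribution $\Pi'$ from $\Pi$ by subtracting $\beta\Pi_B$ and adding mass $\beta$ at $k^*$. By (\ref{eq:hon}),
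\[
P_{\Pi'}(k^*\notin J)\le2\alpha/\beta=1/4,\qquad P_\Pi(J\cap B=\emptyset)\le2\alpha/\Pi(B)\le1/6.
\]

Under either mixture the series are i.i.d. Put $d=\rho/\sqrt p$ and $f_\Pi=\sum_k\Pi(\{k\})f_k$. Then $f_{\Pi'}-f_\Pi=\beta(f_{k^*}-f_{\Pi_B})$ and $f_\Pi\ge\frac35f_{\Pi_B}$.

For $k\in B$ we have $|k-k^*|\le2h$, and $2hd^2\le1$. The latter is clear if $nd^2\le1$. If $nd^2>1$, it follows from $r\le2/\rho^2$ and $p\alpha^2\ge9$. So convexity and Lemma \ref{lem:chi} give
\[
p\,\chi^2(f_{\Pi'}\,\|\,f_\Pi)\le\tfrac53\beta^2\cdot4h\min\Big(\rho^2,\frac{n\rho^4}p\Big)
\le\tfrac53\cdot64\alpha^2\cdot\frac{8h}r<0.214.
\]
The total variation distance between the two laws of the data is therefore at most $\frac12(e^{0.214}-1)^{1/2}<1/4$. Under $P_\Pi$, the interval $J$ thus contains $k^*$ and meets $B$ with probability at least $1-\frac14-\frac14-\frac16=\frac13$. On that event $|J|\ge h$.

\medskip\noindent\textbf{Proof of (b).} For small $c$, honesty follows from Theorem \ref{thm:linear}. Take an interval $B$ of length $s_\Pi(\alpha/16)$ with $\Pi(B^c)\le\alpha/16$. By Chebyshev's inequality,
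\[
P_\Pi\big(\hat\Pi(B^c)>\alpha/8\big)\le\frac{16}{p\alpha}<\frac1{10}.
\]
Outside this event, $s(\alpha/8)\le s_\Pi(\alpha/16)$. Now apply Theorem \ref{thm:linear} at level $\alpha/2$, conditionally on the signs and dates, with $M$ large and $c$ small. \qed

\subsection{Proof of Theorem \ref{thm:four}}

\noindent\textbf{Proof of (a).} Here $r\sim\rho^{-2}=o(n)$, so $\Lambda\to0$ uniformly over $\mathcal G(\rho)$. Theorem \ref{thm:cover} gives (\ref{eq:onesided}). Under $P_0$, (\ref{eq:tail}) and its left-hand version with $q=k$ show that $\rho^2(\hat k_{1-\theta}-k)$ is tight.

Consider $\rho^2\{L(k+\lfloor x/\rho^2\rfloor)-L(k)\}$ at level $1-\theta$, for $x$ in a compact set. Recall that
\[
\rho^2\xi_t=\ip{\delta}{\eps_t}+[\ip{u_0}{\eps_t}]+(g_t-\bar e).
\]
By (A2), the second term contributes $O_P(\sqrt{p/(n\rho^2)})$, uniformly in $x$. By (\ref{eq:e}), the third contributes $O_P(\Lambda)$. The first terms are i.i.d.\ $N(0,\rho^2)$. So the process converges weakly on compact sets to $B(x)-\theta x_+-(1-\theta)x_-$, which has a unique maximizer almost surely. The argmax theorem \citep[Theorem 3.2.2]{vw} gives the limit law.

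The positive part of the limit is at most the maximizer of $B(x)-\theta x$ over $x\ge0$. By the Sparre Andersen identity \citep[Chapter VI]{ber}, this maximizer has the law of the total time that $B(x)-\theta x$ spends above zero. Its mean is $\int_0^\infty\Phi(-\theta\sqrt x)\,dx=1/(2\theta^2)$, where $\Phi$ is the standard normal distribution function.

\medskip\noindent\textbf{Proof of (b).} Fix $x>0$ and put $h=\lceil x/\rho^2\rceil$, $d=\rho/\sqrt p$ and $\beta=2\theta$. For large $n$ we have $k+h\le n-\ell$. Obtain $P_1$ from $P_0$ by moving each date to $k+h$, independently with probability $\beta$. The share of delayed series tends to $\beta$ in $L^1$, since $p\to\infty$. So (\ref{eq:onesided}) gives $\beta P_1(U<k+h)\le\theta+o(1)$, that is,
\[
P_1(U\ge k+h)\ge\tfrac12-o(1).
\]

Let $P_2$ be the Gaussian law obtained from $P_0$ by giving every series the mean $(1-\beta)d$ on $(k,k+h]$. Let $\zeta,\zeta'$ be independent Bernoulli$(\beta)$ variables. For one series, the $\chi^2$ divergence of $P_1$ from $P_2$ is
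\[
E\exp\{d^2h(\zeta-\beta)(\zeta'-\beta)\}-1=O(d^4h^2)=O(p^{-2}).
\]
The series are independent, so the total variation distance between $P_1$ and $P_2$ tends to zero.

The laws $P_0$ and $P_2$ have identity covariance, and their means are at distance $\beta\rho\sqrt h\to2\theta\sqrt x$. By the Neyman--Pearson lemma,
\[
\liminf_{n\to\infty}P_0\big(\rho^2(U-k)\ge x\big)\ge\Phi(-2\theta\sqrt x).
\]
Integrate over $0<x<T$, use Fatou's lemma and let $T\to\infty$. This gives $\mathcal E(U)\ge1/(8\theta^2)$. \qed

\end{document}
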